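\documentclass[reqno,12pt]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]

\def\vr{\upsilon}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\SR{\mathrm{SR}}
\def\Var{\mathrm{Var}}
\def\KL{\mathrm{KL}}
\def\cQ{\mathcal{Q}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\sM{\mathsf{M}}
\def\sX{\mathsf{X}}
\def\one{\mathbf{1}}

\begin{document}

\title[Optimal Betting with Memory]{Optimal Betting with Memory:\\ Growth Versus Asymptotic Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the largest long-term growth rate compatible with a given asymptotic variance of log-wealth. The bet may depend on the state of a stationary Markov process whose Poisson equation is solvable in $L^2$, and withdrawals are allowed. The answer is a minimum over alternative stationary markets. It also gives the maximal asymptotic Sharpe ratio and the growth available at vanishing variance. For bounded iid returns and bets based on the last $m$ of them, the least variance at a sub-Kelly growth rate is $\exp(-Im-\Theta(m^{1/3}))$ with explicit $I$, provided the rate is generated by a power-utility portfolio that keeps some cash. For a biased coin, this law holds without withdrawals, short sales, or leverage. For unconstrained bets based on an exponential moving average in the Black--Scholes market, the coefficient of the cube root is given by the first zero of the Airy function.
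\end{abstract}

\maketitle

\section{Introduction}

A gambler who reinvests the winnings cares about how fast the wealth grows and how far it strays from its trend. Kelly \cite{Kelly} and Breiman \cite{Breiman} showed that the fastest growth comes from maximizing the expected logarithm of the return on every bet. The usual way to reduce the fluctuations is to bet only a part of Kelly's amount. MacLean, Ziemba and Blazenko \cite{MZB} chart the resulting exchange of growth for security.

Hakobyan and Lototsky \cite{HL} measure the fluctuations by the asymptotic variance $\vr$, the variance in the central limit theorem for log-wealth. They combine it with the growth rate $g$ into the asymptotic Sharpe ratio $g/\sqrt{\vr}$ and the ridge coefficient $g-\gamma\vr$, and they study both for constant fractions. Two of their examples show the effect of dependence in time. Negative serial correlation lowers $\vr$ at no cost in growth, and a stock with a logistic price gives positive growth with $\vr=0$. But a gambler can also \emph{create} serial correlation, by letting the bet depend on the state of the market or on a record of past returns. Which pairs $(g,\vr)$ are then possible, and how much variance does a given amount of memory remove? These are not standard questions of ergodic control, because $\vr$ is a sum of covariances over all lags and not the average of a given running cost.

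Earlier work approaches the subject from several sides. Bielecki and Pliska \cite{BP} use a risk-sensitive criterion, which agrees with $g-\gamma\vr$ to first order in $\gamma$; see also Guasoni and Robertson \cite{GR}. Stutzer \cite{Stutzer} and Hata, Nagai and Sheu \cite{HNS} relate that criterion to the probability of missing a growth target. Hansen and Jagannathan \cite{HJ} express the best one-period Sharpe ratio through pricing measures, and Li and Ng \cite{LN} solve the mean-variance problem for terminal wealth. If money may be set aside, as in Cui et al.\ \cite{Cui}, one arrives at the monotone mean-variance theory of Maccheroni et al.\ \cite{MMRT}, which \v{C}ern\'y \cite{Cerny} develops for semimartingales on a finite horizon. Dinis, Unterberger and Lacoste \cite{DUL} study growth against variance in horse races; for independent races they prove convexity of the frontier and bound the Sharpe ratio by a $\chi^2$ distance. Kardaras and Robertson \cite{KR} identify the worst-case growth rate in a diffusion market of unknown drift with a principal eigenvalue.

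We solve the problem for strategies that depend on the state of a stationary Markov process, assuming that its Poisson equation is solvable in $L^2$ and allowing withdrawals. Theorem \ref{th:main} states that, for $s>0$,
\begin{equation}\label{eq:intro}
\sup\{g:\ \vr\le s^2\}=\min_Q\Big\{g^*(Q)+s\sqrt{D(Q)}\Big\}.
\end{equation}
Here $Q$ runs over alternative \emph{stationary} markets on the same states, $g^*(Q)$ is the Kelly rate of $Q$, and $D(Q)$ is the increase in $\chi^2$ divergence from the true market produced by one transition. With a single state, this is the one-period duality of \cite{MMRT} applied to log-returns. In general, the stationarity of $Q$ accounts for all the covariances. It follows that Sharpe ratios are bounded exactly when some $Q$ offers no edge, and that the growth available at vanishing variance is $\inf_Qg^*(Q)$.

Formula \eqref{eq:intro} lets us measure the value of memory for iid returns. Each additional remembered return multiplies the best Sharpe ratio by the same explicit factor (Theorem \ref{th:SR}). At a fixed growth rate below Kelly's, with bounded returns and a non-binding leverage constraint, the least variance with $m$ remembered returns is
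$$
\exp\big(-Im-\Theta(m^{1/3})\big)
$$
(Theorem \ref{th:memory}). The number $I$ is the shortfall exponent of \cite{Stutzer}. The cube root appears because a stationary market in which a moving sum stays in a narrow range is partly predictable. For an exponential moving average in the Black--Scholes market we find its coefficient (Theorem \ref{th:airy}).

All our upper bounds on growth and lower bounds on variance apply to self-financing strategies. The matching bounds use withdrawals in general. We remove the withdrawals in finite complete markets, for the biased coin without short sales or leverage, and, at the level of the central limit theorem, in complete one-factor diffusion markets.

Section \ref{sec:DT} proves \eqref{eq:intro}, Section \ref{sec:mem} applies it to memory, and Section \ref{sec:CT} treats continuous time. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, $\KL$ for relative entropy, and $y^\pm$ for the positive and negative parts of $y$. By convention, $0/0=0$ and $c/0=\infty$ for $c>0$.

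\section{Discrete Time}\label{sec:DT}

\subsection{The Markov Model}
The state in the following definition may contain economic factors, the gambler's records, or both.

\begin{dfn}
A {\tt Markov market} is a probability measure $P$ on triples $(x,r,x')\in\sX\times\bR^d\times\sX$, with $\sX$ a standard Borel space, under which $x$ and $x'$ have the same law $\pi$. The conditional laws $P_x(dr,dx')$ generate a stationary sequence $(X_{k-1},r_k,X_k)$ of states and returns. Portfolios belong to a compact convex set $F\subset\bR^d$ containing $0$. We write $\bE$ for expectation under $P$ and assume that
\begin{enumerate}
\item almost surely $1+f\cdot r\ge0$ for all $f\in F$, and $\bE\ln^2(1+|r|)<\infty$;
\item for every $h\in L^2(\pi)$ with mean zero, the Poisson equation $u-Tu=h$ has a solution $u\in L^2(\pi)$, where $Tu(x)=\bE[u(x')\mid x]$.
\end{enumerate}
A {\tt strategy} is a function $\psi\in L^2(P)$ such that
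\begin{equation}\label{eq:strategy}
\psi(x,r,x')\le\ln\big(1+f(x)\cdot r\big)
\end{equation}
for some measurable $f:\sX\to F$. Its wealth is $W_n=\exp\sum_{k=1}^n\psi(X_{k-1},r_k,X_k)$. The strategy is {\tt self-financing} if equality holds in \eqref{eq:strategy}.
\end{dfn}

Strict inequality in \eqref{eq:strategy} means that part of the wealth is withdrawn and no longer counted. The set $\Psi$ of strategies is convex and contains $0$. The standard model of \cite{HL} has one state and $F=[0,1]$. Condition (2) holds for finite irreducible chains, and whenever some power of $T$ has norm less than one on the functions of mean zero.

Since $T$ is a contraction, the kernel of $1-T$ is orthogonal to its range. By (2), the chain is therefore ergodic and $1-T$ has a bounded inverse on the functions of mean zero. Given $\psi\in L^2(P)$, solve $u-Tu=\bE[\psi\mid x]-\bE\psi$ and put
\begin{equation}\label{eq:M}
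\sM\psi=\psi-\bE\psi+u(x')-u(x).
\end{equation}
Then $\sM$ is a bounded linear map from $L^2(P)$ to
$$
\cH=\{J\in L^2(P):\ \bE[J\mid x]=0\}.
$$
It is the identity on $\cH$, and it vanishes on constants and on differences $h(x')-h(x)$ with $h\in L^2(\pi)$. This is the decomposition of Gordin and Lif\v{s}ic \cite{GL}. It gives the law of large numbers and the central limit theorem for $\ln W_n$, with growth rate and asymptotic variance
$$
g(\psi)=\bE\psi,\qquad \vr(\psi)=\lim_{n\to\infty}\frac{\Var[\ln W_n]}{n}=\|\sM\psi\|^2.
$$
We want to compute
\begin{gather*}
G(s)=\sup\{g(\psi):\ \vr(\psi)\le s^2\},\qquad V(g)=\inf\{\vr(\psi):\ g(\psi)\ge g\},\\
\SR^*=\sup\frac{g(\psi)^+}{\sqrt{\vr(\psi)}},
\end{gather*}
where $\psi$ ranges over $\Psi$.

\subsection{The Frontier}

\begin{dfn}
A {\tt stationary alternative} is a probability measure $Q=LP$ with $L\in L^2(P)$ under which $x$ and $x'$ have the same law. The set of these measures is $\cQ$. With $\bar L=\bE[L\mid x]$, put
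$$
D(Q)=\|L-\bar L\|^2=\bE L^2-\bE\bar L^2,\qquad g^*(Q)=\sup_{\psi\in\Psi}\bE_Q\psi,\qquad g^*=g^*(P).
$$
We call $Q$ {\tt unfavorable} if $g^*(Q)=0$.
\end{dfn}

Replacing $f$ by $(1-\varepsilon)f$ shows that $g^*(Q)=\sup_f\bE_Q\ln(1+f(x)\cdot r)$, which is the Kelly rate of $Q$. It is finite and non-negative. As $\varepsilon\downarrow0$, the ratio $\varepsilon^{-1}\ln(1+\varepsilon y)$ increases to $y$. Hence $Q$ is unfavorable if and only if, for $Q$-almost every $x$,
\begin{equation}\label{eq:unfav}
\bE_Q[f\cdot r\mid x]\le0\quad\text{for all }f\in F.
\end{equation}

The next proposition shows that stationary alternatives are the variables dual to $\sM\psi$. For finite chains, \eqref{eq:response} is a form of Schweitzer's perturbation identity \cite{Schweitzer}.

\begin{prop}\label{prop:response}
For $J\in\cH$, let $L_J=1+\sM^*J$. The map $J\mapsto Q=L_JP$ is a bijection from $\{J\in\cH: L_J\ge0\}$ onto $\cQ$, with inverse $J=L-\bar L$. In particular, $D(Q)=\|J\|^2$ and
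\begin{equation}\label{eq:response}
\bE_Q\psi=\bE\psi+\langle J,\sM\psi\rangle,\qquad\psi\in L^2(P).
\end{equation}
\end{prop}

\begin{proof}
Let $Q=LP\in\cQ$. Integrating \eqref{eq:M} against $Q$ gives
$$
\bE_Q\psi-\bE\psi=\langle L,\sM\psi\rangle=\langle L-\bar L,\sM\psi\rangle,
$$
so $L=L_J$ with $J=L-\bar L$. Conversely, every $J\in\cH$ satisfies $\bE[L_J\psi]=\bE\psi+\langle J,\sM\psi\rangle$. The choice $\psi=1$ shows that $L_JP$ has mass one. The choice $\psi=h(x')-h(x)$ shows that its two marginals agree. Taking $\psi\in\cH$ shows that $J$ is the projection of $L_J$ onto $\cH$, that is, $J=L_J-\bar L_J$.
\end{proof}

\begin{thm}\label{th:main}
In every Markov market, for $s>0$, $\gamma>0$, and $0<g<g^*$,
\begin{align}
G(s)&=\min_{Q\in\cQ}\Big\{g^*(Q)+s\sqrt{D(Q)}\Big\},\label{eq:G}\\
\sup_{\psi\in\Psi}\big(g(\psi)-\gamma\vr(\psi)\big)&=\min_{Q\in\cQ}\Big\{g^*(Q)+\frac{D(Q)}{4\gamma}\Big\},\label{eq:ridge}\\
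V(g)&=\sup_{Q\in\cQ}\frac{\big((g-g^*(Q))^+\big)^2}{D(Q)},\label{eq:V}\\
G(0+)&=\inf_{Q\in\cQ}g^*(Q),\label{eq:G0}\\
\SR^*&=\min\Big\{\sqrt{D(Q)}:\ Q\in\cQ,\ g^*(Q)=0\Big\},\label{eq:SR}
\end{align}
where the minimum of the empty set is $\infty$. The minimizer $Q=LP$ in \eqref{eq:ridge} is unique. A strategy $\psi$ attains the supremum in \eqref{eq:ridge} if and only if $\bE_Q\psi=g^*(Q)$ and $2\gamma\,\sM\psi=\bar L-L$.
\end{thm}

\begin{proof}
Consider the convex set $\cC=\{(g(\psi),\sM\psi):\psi\in\Psi\}\subset\bR\times\cH$, which contains the origin, and the function
$$
\Gamma(J)=\sup_{(y,M)\in\cC}\big(y+\langle J,M\rangle\big)=\sup_{\psi\in\Psi}\bE[L_J\psi].
$$
If $P(L_J<0)>0$, then the strategies $-t\one_{\{L_J<0\}}$, $t>0$, give $\Gamma(J)=\infty$. Otherwise $\Gamma(J)=g^*(L_JP)$. By Proposition \ref{prop:response}, we may therefore replace $Q$, $g^*(Q)$, $D(Q)$ by $J\in\cH$, $\Gamma(J)$, $\|J\|^2$. From here on we use only that $\cC$ is convex, contains the origin, and has $\Gamma(0)=g^*<\infty$.

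For $(y,M)\in\cC$ and $J\in\cH$,
\begin{gather}
y\le\Gamma(J)+\|J\|\,\|M\|,\label{eq:weak}\\
y-\gamma\|M\|^2=\big(y+\langle J,M\rangle\big)+\frac{\|J\|^2}{4\gamma}-\gamma\Big\|M+\frac J{2\gamma}\Big\|^2.\label{eq:square}
\end{gather}
This proves ``$\le$'' in \eqref{eq:G}, \eqref{eq:ridge}, \eqref{eq:SR}, and ``$\ge$'' in \eqref{eq:V}.

The open convex set $U=\{(y,M):y>G(s),\ \|M\|<s\}$ does not meet $\cC$. Hence there is a non-zero pair $(c,J)$ with
$$
\sup_{\cC}\big(cy+\langle J,M\rangle\big)\le\inf_U\big(cy+\langle J,M\rangle\big).
$$
The left side is non-negative. This excludes $c<0$, and $c=0$ would force $J=0$. So we may take $c=1$, which gives $\Gamma(J)\le G(s)-s\|J\|$ and proves \eqref{eq:G}. Taking the infimum over $s>0$ gives \eqref{eq:G0}.

Let $R$ be the left side of \eqref{eq:ridge}. The same argument with $U=\{y-\gamma\|M\|^2>R\}$ produces $J$ with $\Gamma(J)\le R-\|J\|^2/(4\gamma)$, proving \eqref{eq:ridge}. The minimizer is unique by strict convexity, and the description of optimal strategies follows from \eqref{eq:square}.

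Next, let $s^2$ exceed the right side of \eqref{eq:V}, and let $J$ attain the minimum in \eqref{eq:G}. If $J=0$, then $G(s)=g^*>g$. If $J\ne0$, then $s\|J\|>g-\Gamma(J)$, and again $G(s)>g$. Thus $V(g)\le s^2$, which proves \eqref{eq:V}.

Finally, suppose that $\SR^*<\infty$. Then $G(s)\le s\,\SR^*$. Because $\Gamma\ge0$, a minimizer $J_s$ in \eqref{eq:G} satisfies $\|J_s\|\le\SR^*$ and $\Gamma(J_s)\le s\,\SR^*$. Let $J$ be a weak limit point of $J_s$ as $s\to0$. The norm and $\Gamma$ are weakly lower semicontinuous, so $\|J\|\le\SR^*$ and $\Gamma(J)=0$. This proves \eqref{eq:SR}.
\end{proof}

An optimal ridge strategy is thus a \emph{full} Kelly strategy for a less favorable stationary market. This is a Markov counterpart of the link between fractional Kelly betting and shrinkage found by Rising and Wyner \cite{RW}.

In a finite complete market, withdrawals bring nothing; compare \cite{BG} for terminal wealth.

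\begin{prop}\label{prop:complete}
Let $P$ have finite support. Suppose that for every state $x$ there is a strictly positive probability $q_x$ on the support of $P_x$ such that the payoffs $1+f\cdot r$, $f\in F$, are exactly the non-negative functions on this support with $q_x$-mean one. Then for each $\psi\in\Psi$ there is a self-financing $\tilde\psi$ with $g(\tilde\psi)\ge g(\psi)$ and $\vr(\tilde\psi)=\vr(\psi)$. In particular, \eqref{eq:G}--\eqref{eq:SR} hold for self-financing strategies.
\end{prop}

\begin{proof}
The matrix with entries $\sum_rq_x(r,x')e^{\psi(x,r,x')}$ is irreducible, and its row sums are at most one. Let $\lambda\le1$ be its Perron eigenvalue and $w>0$ its right eigenvector. Put $\tilde\psi=\psi-\ln\lambda+\ln w(x')-\ln w(x)$. Then $e^{\tilde\psi}$ has $q_x$-mean one, so $\tilde\psi$ is self-financing. Also $\sM\tilde\psi=\sM\psi$ and $g(\tilde\psi)=g(\psi)-\ln\lambda$.
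\end{proof}

\begin{exm}\label{exm:coin}
Let $r=\pm1$ and $F=[-1,1]$. Let the state space be finite and irreducible, with $x'$ determined by $(x,r)$, and let $p_x=P_x(r=1)\in(0,1)$. Proposition \ref{prop:complete} applies, and the only unfavorable alternative is driven by a fair coin. If $\tilde\pi$ is its invariant law, then \eqref{eq:SR} becomes
$$
(\SR^*)^2=\sum_x\frac{\tilde\pi(x)^2}{\pi(x)}\cdot\frac{(2p_x-1)^2}{4p_x(1-p_x)}.
$$
In the numerical Markov example of \cite{HL}, the state is the last outcome, $p_1=17/24$, and $p_{-1}=7/8$. We get $\SR^*=22/\sqrt{357}\approx1.16$, while constant fractions give at most $\sqrt{7/15}\approx0.68$.
\end{exm}

\section{Betting with Memory}\label{sec:mem}

In this section the returns are iid with law $\nu$, and the state is the window of the last $m$ returns. The window predicts nothing, so $g^*$ does not depend on $m$. Put $n=m+1$. A transition is a vector $(r_1,\dots,r_n)$, with $x=(r_1,\dots,r_m)$, $r=r_n$, and $P=\nu^n$. The Poisson equation is solvable because $T^m$ vanishes on functions of mean zero. We write $\cQ_m$, $V_m$, and $\SR_m$ for $\cQ$, $V$, and $\SR^*$.

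Under $Q\in\cQ_m$, blocks of consecutive returns of equal length have equal laws. Let $L_j$ be the density of $(r_1,\dots,r_j)$ with respect to $\nu^j$. Then $(L_j)$ is a $P$-martingale with $L_0=1$ and $L_n=L$, and $D(Q)=\|L_n-L_m\|^2$.

\begin{thm}\label{th:SR}
If $\SR_0<\infty$, then $\SR_m=\SR_0\,(1+\SR_0^2)^{m/2}$ for every $m\ge0$.
\end{thm}

\begin{proof}
By \eqref{eq:SR}, $\SR_0^2$ is the least $\chi^2$ divergence from $\nu$ of an unfavorable law. If $q_0$ attains it, then $q_0^{\,n}\in\cQ_m$ is unfavorable and $D(q_0^{\,n})=\SR_0^2(1+\SR_0^2)^m$.

Now let $Q\in\cQ_m$ be any unfavorable alternative, and let $j\le m$. The conditional law of $r_{j+1}$ given $r_1,\dots,r_j$ is the same kernel as that of $r_n$ given the preceding $j$ returns. It is a mixture of laws satisfying \eqref{eq:unfav}, and so is unfavorable. Hence $\|L_{j+1}-L_j\|^2\ge\SR_0^2\|L_j\|^2$. By orthogonality and induction, $\|L_m\|^2\ge(1+\SR_0^2)^m$, and then $D(Q)\ge\SR_0^2(1+\SR_0^2)^m$. It remains to apply \eqref{eq:SR}.
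\end{proof}

A factor of the same form governs the finite-horizon problem for terminal wealth \cite{LN}. For a coin with $\nu(1)=p\in(1/2,1)$ and $F=[-1,1]$, we get
$$
\SR_m=(2p-1)\big(4p(1-p)\big)^{-(m+1)/2}.
$$

Because $G$ is concave, the best Sharpe ratio is approached as the variance tends to zero, and here the growth rate then tends to zero too. We now keep the growth rate fixed, under the following assumption.

\medskip
{\sc Condition (A).} The returns are bounded. For some $\beta>0$, a portfolio $f_\beta$ minimizes $\int(1+f\cdot r)^{-\beta}\nu(dr)$ over $F$. The return $f_\beta\cdot r$ is not almost surely zero, and $(1+\varepsilon)f_\beta\in F$ for some $\varepsilon>0$.
\medskip

When $F$ forbids short sales and leverage, the last requirement says that $f_\beta$ keeps some cash. It makes $\varphi(r)=\ln(1+f_\beta\cdot r)$ bounded. Define
\begin{equation}\label{eq:tilt}
q=\frac{e^{-\beta\varphi}\,\nu}{\int e^{-\beta\varphi}d\nu},\qquad g_\beta=\bE_q\varphi,\qquad I=\KL(q\,\|\,\nu),
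\end{equation}
where $\bE_q$ refers to iid returns with law $q$. The first-order condition at $f_\beta$ reads
\begin{equation}\label{eq:foc}
\bE_q\big[(1+f\cdot r)e^{-\varphi(r)}\big]\le1,\qquad f\in F,
\end{equation}
so $f_\beta$ is the Kelly portfolio for $q$. Taking $f=0$ and $f=(1+\varepsilon)f_\beta$ gives $\bE_qe^{-\varphi}=1$. Therefore $\varphi$ is not constant, and $0<g_\beta<\int\varphi\,d\nu\le g^*$. With $S_j=\sum_{k=1}^j(\varphi(r_k)-g_\beta)$, we have
\begin{equation}\label{eq:density}
\frac{dq^j}{d\nu^j}=\exp(jI-\beta S_j).
\end{equation}
It follows that $I$ is the least relative entropy from $\nu$ of a law whose Kelly rate is at most $g_\beta$.

\begin{rem}\label{rem:all}
For one asset with bounded returns, $F=[0,1]$, $g^*>0$, and Kelly fraction $f^*<1$, every $g\in(0,g^*)$ equals $g_\beta$ for some $\beta$ satisfying (A). Indeed, $\int r(1+fr)^{-1-\beta}d\nu$ is strictly decreasing in $f$, positive at $0$, and negative at $f^*$. Its root $f_\beta\in(0,f^*)$ is continuous in $\beta$ and tends to $f^*$ as $\beta\to0$. So $g_\beta$ is continuous and tends to $g^*$ as $\beta\to0$. Finally, $\beta g_\beta=-I-\ln\int e^{-\beta\varphi}d\nu\le-\ln\nu(r<0)$, so $g_\beta\to0$ as $\beta\to\infty$.
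\end{rem}

\begin{thm}\label{th:memory}
Under {\sc (A)}, there are constants $0<c<C<\infty$ such that, for all sufficiently large $m$,
\begin{equation}\label{eq:memory}
\exp\big(-Im-Cm^{1/3}\big)\le V_m(g_\beta)\le\exp\big(-Im-cm^{1/3}\big).
\end{equation}
\end{thm}

\begin{proof}
Write $g=g_\beta$, $\sigma^2=\Var_q[\varphi]>0$, $\kappa=\|\varphi-g\|_\infty$, and $\ell=n^{1/3}$.

\smallskip
\emph{Step 1: the lower bound.} We construct an alternative that confines the moving sum to an interval of length $2\ell$. Let $\Lambda=2+136\kappa^2$ and
$$
w=\Big(1-\frac{|S_n+\Lambda\ell|}{\ell}\Big)^+,\qquad Z=\bE_qw^2,\qquad Q=Z^{-1}w^2q^n.
$$
By the Berry--Esseen theorem, since $\ell\to\infty$ and $\ell=o(\sqrt n)$,
$$
q^n\big(|S_n+\Lambda\ell|\le\ell/2\big)\sim\frac{\ell}{\sigma\sqrt{2\pi n}},\qquad
q^n\big(|S_m+\Lambda\ell|\le2\ell\big)\sim\frac{4\ell}{\sigma\sqrt{2\pi n}}.
$$
On the first event, $w^2\ge1/4$. So $Z^{-1}=O(n^{1/6})$, and the second probability is at most $17Z$ for large $n$. The measure $Q$ is exchangeable and has a bounded density. Hence $Q\in\cQ_m$, and
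\begin{equation}\label{eq:mean}
\bE_Q\varphi(r_n)=g+n^{-1}\bE_QS_n\le g-(\Lambda-1)\ell^{-2}.
\end{equation}

We bound the profit from predicting $r_n$ by an entropy, as in \cite{BC}. Let $\rho=w^2/\bE_q[w^2\mid x]$ be the conditional density of $r_n$ under $Q$ with respect to $q$. For every strategy $\psi$, inequality \eqref{eq:foc} gives $\bE_Q[e^{\psi-\varphi(r_n)}/\rho]\le1$. By Jensen's inequality,
$$
g^*(Q)-\bE_Q\varphi(r_n)\le\bE_Q\ln\rho\le\bE_Q[\rho-1]=\frac1Z\,\bE_q\left[\frac{\Var_q[w^2\mid x]}{\bE_q[w^2\mid x]}\right].
$$
Let $\tilde w$ be obtained from $w$ by resampling $r_n$. Then $|w-\tilde w|\le2\kappa/\ell$, so
$$
\Var_q[w^2\mid x]=\tfrac12\bE_q\big[(w-\tilde w)^2(w+\tilde w)^2\mid x\big]\le8\kappa^2\ell^{-2}\,\bE_q[w^2\mid x].
$$
For large $n$, we have $w=0$ unless $|S_m+\Lambda\ell|\le2\ell$. Therefore $g^*(Q)-\bE_Q\varphi(r_n)\le136\kappa^2\ell^{-2}$, and \eqref{eq:mean} gives $g^*(Q)\le g-\ell^{-2}$. On the other hand, by \eqref{eq:density},
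$$
D(Q)\le\bE L^2\le\|L\|_\infty\le Z^{-1}\exp\big(nI+\beta(\Lambda+1)\ell\big).
$$
By \eqref{eq:V}, $V_m(g)\ge\ell^{-4}/D(Q)$, which proves the lower bound.

\smallskip
\emph{Step 2: reduction of the upper bound.} Let $Q\in\cQ_m$ and $j\le m$. The $P$-conditional expectation of $L_n-L_m$ given the last $j+1$ returns is a shifted copy of $L_{j+1}-L_j$. Hence $\|L_{j+1}-L_j\|^2\le D(Q)$ and $\bE L^2\le1+nD(Q)$. By \eqref{eq:V}, it is enough to find $\varepsilon>0$ such that, for large $m$,
$$
Q\in\cQ_m,\ \ g^*(Q)<g\quad\Longrightarrow\quad\ln\bE L^2\ge nI+\varepsilon n^{1/3}.
$$
Suppose that no such $\varepsilon$ exists. Then, along a sequence $n\to\infty$, there are $Q\in\cQ_m$ with
\begin{equation}\label{eq:contra}
g^*(Q)<g,\qquad\ln\bE L^2\le nI+\eta,\qquad\eta=o(n^{1/3}).
\end{equation}
Increasing $\eta$ if necessary, assume that $\eta\ge n^{1/4}$. The block length $b=\lceil\sqrt{n\eta}\,\rceil$ satisfies
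\begin{equation}\label{eq:block}
\eta=o(\sqrt b),\qquad b\eta=o(n).
\end{equation}

\smallskip
\emph{Step 3: the moving sum is concentrated.} Let $K=dQ/dq^n$. Since $\bE L^2=\bE_QL$, relations \eqref{eq:density} and \eqref{eq:contra} give $\bE_Q[Ke^{-\beta S_n}]\le e^\eta$. By Jensen's inequality,
$$
\KL(Q\,\|\,q^n)-\beta\,\bE_QS_n\le\eta.
$$
Both terms are non-negative, because $\bE_QS_n=n(\bE_Q\varphi(r_n)-g)\le n(g^*(Q)-g)<0$. Consequently,
\begin{equation}\label{eq:small}
\KL(Q\,\|\,q^n)\le\eta,\qquad g^*(Q)-\bE_Q\varphi(r_n)\le\frac{\eta}{\beta n}.
\end{equation}
The Cauchy--Schwarz inequality and $\bE_QK^{-1}\le1$ give $\bE_Qe^{-\beta S_n/2}\le e^{\eta/2}$. Thus $\bE_QS_n^-\le(2/\beta)\ln(1+e^{\eta/2})$. Since $\bE_QS_n<0$, we obtain
\begin{equation}\label{eq:conc}
\bE_Q|S_n|=O(\eta).
\end{equation}

\smallskip
\emph{Step 4: concentration makes the market predictable.} Extend $Q$ to a two-sided stationary Markov sequence $(r_k)$ of order $m$, and let $\cF_k=\sigma(r_j,\ j\le k)$. Put $\xi=e^{-\varphi}-1$, so that $\bE_q\xi=0$, and define
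$$
A=\sum_{k=1}^b(\varphi(r_k)-g),\qquad Y=\sum_{k=1}^b\xi(r_k),\qquad\hat A=-\sum_{k=b-n+1}^0(\varphi(r_k)-g).
$$
The variable $\hat A$ is $\cF_0$-measurable, and $A-\hat A$ has the law of $S_n$. By \eqref{eq:block} and \eqref{eq:conc},
\begin{equation}\label{eq:predict}
\bE_Q|A-\hat A|=o(\sqrt b).
\end{equation}

Let $Q_b$ be the law of $(r_1,\dots,r_b)$. Relative entropy with respect to a product measure is superadditive over disjoint blocks, so $\KL(Q_b\,\|\,q^b)\le\eta/\lfloor n/b\rfloor\to0$. By Pinsker's inequality and the central limit theorem, $(A,Y)/\sqrt b$ converges in law under $Q$ to a centered Gaussian pair $(A_\infty,Y_\infty)$. The covariance of $A_\infty$ and $Y_\infty$ is $\mathrm{Cov}_q(\varphi,e^{-\varphi})<0$. Moreover, for small $\delta>0$,
$$
\delta\,\bE_Q[Y^2/b]\le\KL(Q_b\,\|\,q^b)+\ln\bE_q\exp(\delta Y^2/b)=O(1),
$$
by the entropy inequality and Hoeffding's inequality. So $Y/\sqrt b$ is uniformly integrable. With $\chi(y)=\min(1,y^-)$, relation \eqref{eq:predict} now gives
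$$
\bE_Q\big[\chi(\hat A/\sqrt b)\,Y/\sqrt b\,\big]\longrightarrow c_0:=\bE\big[\chi(A_\infty)Y_\infty\big]>0.
$$
Let $a(x)=\bE_Q[\xi(r)\mid x]$. The factor $\chi(\hat A/\sqrt b)$ is $\cF_0$-measurable and lies in $[0,1]$. Conditioning the $k$th term of $Y$ on $\cF_{k-1}$ and using stationarity, we get $\bE_Q[\chi(\hat A/\sqrt b)Y]\le b\,\bE_Qa^+$. Hence, for large $n$,
\begin{equation}\label{eq:edge}
\bE_Qa^+\ge\frac{c_0}{2\sqrt b}.
\end{equation}

\smallskip
\emph{Step 5: the prediction is too profitable.} Let $N=\max(1,\|\xi\|_\infty)$ and $t(x)=a^+(x)/(2N^2)\in[0,1/2]$. The portfolio $(1-t(x))f_\beta$ belongs to $F$ and has log-return $\varphi+\ln(1+t\xi)$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, inequality \eqref{eq:edge} yields
$$
g^*(Q)-\bE_Q\varphi(r_n)\ge\bE_Q[ta-N^2t^2]=\frac{\bE_Q(a^+)^2}{4N^2}\ge\frac{c_0^2}{16N^2b}.
$$
By \eqref{eq:small}, the ratio $b\eta/n$ is then bounded away from zero. This contradicts \eqref{eq:block}.
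\end{proof}

For a biased coin, the upper bound is attained by an explicit strategy that obeys the trading rules of \cite{HL}.

\begin{prop}\label{prop:coin}
Let $\nu(1)=1-\nu(-1)=p\in(1/2,1)$ and $1/2<a<p$. Put
$$
g=a\ln(2a)+(1-a)\ln(2-2a),\qquad I=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}.
$$
Then the bounds \eqref{eq:memory} hold for $V_m(g)$ even if only self-financing strategies with $0\le f<1$ are admitted.
\end{prop}

\begin{proof}
Take $F=[0,1]$. By Remark \ref{rem:all}, $g=g_\beta$ for some $\beta$, and then $q(1)=a$ and $\varphi(r)=\ln(2q(r))$. Only the upper bound needs proof.

For $\eta>0$, let $B=\{x:S_m(x)<-\eta\}$. Let $x_+$ and $x_-$ be the windows that follow $x$ after a win and after a loss. The matrix defined by
$$
(\mathsf Aw)(x)=\tfrac12e^{-m\one_B(x_+)}w(x_+)+\tfrac12e^{-m\one_B(x_-)}w(x_-)
$$
is primitive, and it preserves the positive functions that are non-decreasing in each coordinate. Its Perron eigenvector $w$ is therefore such a function. Let $\lambda$ be the Perron eigenvalue, and put
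$$
\psi=-\ln\lambda-m\one_B(x')+\ln w(x')-\ln w(x).
$$
For each $x$, the two values of $e^\psi$ are positive and have average one, and the value after a win is at least the value after a loss. So $\psi=\ln(1+f(x)r)$ with $0\le f<1$. By \eqref{eq:density} and the independence of disjoint windows,
$$
\pi(B)\le e^{-mI-\beta\eta},\qquad g(\psi)=-\ln\lambda-m\pi(B),\qquad\vr(\psi)\le2m^3\pi(B).
$$
It remains to show that $-\ln\lambda\ge g+1/m$ for $\eta=\varepsilon m^{1/3}$, some $\varepsilon>0$, and all large $m$.

If not, then $-\ln\lambda<g+1/m$ along a sequence with $\eta=o(m^{1/3})$. Since $\lambda$ is non-decreasing in $\eta$, we may assume that $\eta\ge m^{1/4}$. Let $Q$ be the stationary chain with transition probabilities $e^\psi/2$. Its relative entropy per step with respect to $q$ is $H=\bE_Q[\psi-\varphi(r)]\ge0$, and
$$
H+m^{-1}\bE_QS_m+mQ(B)=-\ln\lambda-g<1/m.
$$
In particular, $\bE_QS_m<1$. With $\kappa=\|\varphi-g\|_\infty$, we have $S_m^-\le\eta+\kappa m\one_B$, so $H+(m-\kappa)Q(B)\le(\eta+1)/m$. It follows that $H=O(\eta/m)$ and $\bE_Q|S_n|=O(\eta)$. Define $b$, $A$, $\hat A$ as in the proof of Theorem \ref{th:memory}; then \eqref{eq:predict} holds. However, the conditional law of $(r_1,\dots,r_b)$ given $\cF_0$ has expected relative entropy $bH\to0$ with respect to $q^b$. By Pinsker's inequality,
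$$
Q\big(|A-\hat A|\le\sqrt b\,\big)\le\sup_yq^b\big(|A-y|\le\sqrt b\,\big)+o(1).
$$
By the central limit theorem, the right side has a limit less than one. This contradicts \eqref{eq:predict}.
\end{proof}

\section{Continuous Time Compounding}\label{sec:CT}

Let $B$ be an $n$-dimensional Brownian motion, and let $X$ be an adapted stationary Markov process with law $\pi$. The returns of $d$ assets are
$$
dR_t=\sigma(X_t)\big(\theta(X_t)\,dt+dB_t\big).
$$
Let $\Pi(x)$ be the orthogonal projection onto the range of $\sigma(x)^\top$. We assume that $\theta=\Pi\theta\in L^2(\pi;\bR^n)$. In this section portfolios are unconstrained, and a portfolio $f$ is described by its exposure $z=\sigma^\top f$. A {\tt strategy} is a pair of functions $\psi$ and $z=\Pi z$, both square integrable under $\pi$, such that
$$
\psi\le z\cdot\theta-\tfrac12|z|^2.
$$
Its wealth satisfies $d\ln W_t=\psi(X_t)\,dt+z(X_t)\cdot dB_t$. The gap in the inequality is the rate of withdrawal. Solvability of the Poisson equation now takes the following form.

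\medskip
{\sc Condition (B).} There is a bounded linear map $K:L^2(\pi)\to L^2(\pi;\bR^n)$ such that every $\psi\in L^2(\pi)$ satisfies, with some $u\in L^2(\pi)$,
$$
\int_0^t\big(\psi(X_s)-\pi(\psi)\big)ds=\int_0^tK\psi(X_s)\cdot dB_s+u(X_0)-u(X_t).
$$

Under (B), a strategy has growth rate $\pi(\psi)$ and asymptotic variance $\|z+K\psi\|^2$, and $g^*=\|\theta\|^2/2$. For $J\in L^2(\pi;\bR^n)$, let $L=1+K^*J$ and
\begin{equation}\label{eq:Gamma}
\Gamma(J)=\int\frac{|L\theta+\Pi J|^2}{2L}\,d\pi\quad\text{if }L\ge0,\qquad\Gamma(J)=\infty\quad\text{otherwise}.
\end{equation}
Informally, $\Gamma(J)$ is the Kelly rate of the market in which $B$ has drift $J/L$ and $X$ has invariant law $L\pi$.

\begin{thm}\label{th:CT}
Under {\sc (B)}, formulas \eqref{eq:G}--\eqref{eq:SR} hold with $Q\in\cQ$, $g^*(Q)$, $D(Q)$ replaced by $J\in L^2(\pi;\bR^n)$, $\Gamma(J)$, $\|J\|^2$.
\end{thm}

\begin{proof}
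The pairs $(\pi(\psi),z+K\psi)$ form a convex set containing the origin. By the proof of Theorem \ref{th:main}, we only have to check that \eqref{eq:Gamma} is the supremum over all strategies of
$$
\pi(\psi)+\langle J,z+K\psi\rangle=\pi(L\psi+J\cdot z).
$$
If $\pi(L<0)>0$, take $z=0$ and $\psi=-t\one_{\{L<0\}}$ with $t\to\infty$. If $L\ge0$, then pointwise
$$
L\psi+J\cdot z\le(L\theta+\Pi J)\cdot z-\tfrac12L|z|^2\le\frac{|L\theta+\Pi J|^2}{2L}.
$$
For the reverse bound, maximize the middle expression pointwise over $z=\Pi z$ with $|z|\le k$, and put $\psi=z\cdot\theta-|z|^2/2\in L^2(\pi)$. Then let $k\to\infty$ and use monotone convergence.
\end{proof}

With one state and one asset, $K=0$. The minimizer in \eqref{eq:ridge} then has $\theta+J=\theta/(1+2\gamma)$, which gives the ridge strategy $f^*/(1+2\gamma)$ of \cite{HL}.

Now consider a {\tt complete one-factor market}: $n=d=1$, $\sigma\ne0$, and
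$$
dX_t=b(X_t)\,dt+dB_t,\qquad X_t\in\bR,
$$
with continuous $b$ and $\theta$. The invariant density $p$ is proportional to $\exp(2\int_0^xb)$. We assume the Poincar\'e inequality $\Var_\pi[u]\le C\pi(u'^2)$ for all locally absolutely continuous $u$. It holds whenever $p$ is log-concave \cite{Bobkov}. The risk-neutral drift of $X$ is $b-\theta$, and we put $q(x)=\exp(2\int_0^x(b-\theta))$.

\begin{prop}\label{prop:1d}
A complete one-factor market satisfies {\sc (B)} and has the following properties.
\begin{enumerate}
\item $G(0+)$ is the bottom of the spectrum of $-\frac12\partial_x^2-(b-\theta)\partial_x$ in $L^2(q\,dx)$, that is,
\begin{equation}\label{eq:lambda}
G(0+)=\inf\Big\{\frac12\int\big(h'-(b-\theta)h\big)^2dx:\ h\in C_c^\infty(\bR),\ \int h^2dx=1\Big\}.
\end{equation}
\item If $\int\theta^2q^2/p\,dx<\infty$, then $q$ is integrable and $\SR^*=(\int\theta^2q^2/p\,dx)^{1/2}/\int q\,dx$. Otherwise $\SR^*=\infty$.
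\item For every strategy, with wealth $W$, there is a self-financing state-dependent portfolio with wealth $W_t\,w(X_t)/w(X_0)$ for some function $w>0$. The two log-wealth processes obey the same central limit theorem.
\end{enumerate}
\end{prop}

\begin{proof}
Let $H^1$ be the space of locally absolutely continuous functions with derivative in $L^2(\pi)$. By the Poincar\'e inequality and the Riesz theorem, for each $\psi\in L^2(\pi)$ there is $u\in H^1$ such that
$$
\tfrac12\pi(u'v')=\pi\big((\psi-\pi(\psi))v\big),\qquad v\in H^1,
$$
and the map $K\psi=u'$ is bounded. Then $\frac12u''+bu'=\pi(\psi)-\psi$ almost everywhere, and It\^o's formula gives (B). The displayed identity also says that $K^*(v'/2)=v-\pi(v)$. Thus $L=1+K^*J$ is determined by
$$
L'=2J,\qquad\pi(L)=1.
$$

Suppose that $\Gamma(J)<\infty$, and let $h=\sqrt{Lp}$. We have $(Lp)'=2(b-\theta)Lp+2(L\theta+J)p$, so $((Lp)')^2/(Lp)$ is locally integrable. Hence $h$ is locally absolutely continuous, and
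\begin{equation}\label{eq:h}
\Gamma(J)=\frac12\int\big(h'-(b-\theta)h\big)^2dx,\qquad\int h^2dx=1.
\end{equation}
Multiplying $h$ by cut-off functions whose derivatives tend to zero uniformly, and then mollifying, shows that $\Gamma(J)$ is at least the infimum in \eqref{eq:lambda}. Conversely, each $h$ in \eqref{eq:lambda} defines $L=h^2/p\in H^1$ for which \eqref{eq:h} holds. So \eqref{eq:lambda} follows from \eqref{eq:G0}. The substitution $h=v\sqrt q$ turns it into the Rayleigh quotient of the stated operator.

By \eqref{eq:h}, $\Gamma(J)=0$ exactly when $L$ is proportional to $q/p$, and then $J=-\theta L$. Such a $J$ exists if and only if $q/p\in H^1$. Now (2) follows from \eqref{eq:SR}.

For (3), let $c=z\theta-z^2/2-\psi\ge0$, and solve
$$
\tfrac12w''+(b+z-\theta)w'=cw,\qquad w(0)=1,\quad w'(0)=0.
$$
The coefficients are locally integrable, and $c\ge0$ implies $w\ge1$. By It\^o's formula, $\widetilde W_t=W_t\,w(X_t)/w(X_0)$ satisfies $d\widetilde W=\widetilde W\,(z+w'/w)(\theta\,dt+dB)$, so it is self-financing. Since $X$ is stationary, $\ln\widetilde W_t-\ln W_t$ is bounded in probability.
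\end{proof}

The eigenvalue in (1) is of the kind that Kardaras and Robertson \cite{KR} obtain as a worst-case growth rate. Here the model is known, and the eigenvalue is the limit on growth at vanishing asymptotic variance.

\begin{exm}
In the logistic model of \cite{HL},
$$
dS_t=\mu S_t(M-S_t)\,dt+\sigma S_t\,dB_t,\qquad\mu,\sigma>0,\quad 2\mu M>\sigma^2.
$$
Take $X=\sigma^{-1}\ln S$. Then $p$ is log-concave and $b-\theta=-\sigma/2$, so \eqref{eq:lambda} gives $G(0+)=\sigma^2/8$. This is the rate obtained in \cite{HL} with the constant fraction $1/2$. That fraction is therefore the fastest-growing zero-variance strategy among all strategies based on the current price.
\end{exm}

\begin{exm}
Consider the Vasicek model of \cite{HL} with correlation $-1$ and positive parameters:
$$
dR_t=r_t\,dt+\sigma\,dB_t,\qquad dr_t=a(\mu-r_t)\,dt-\eta\,dB_t.
$$
Take $X=-r/\eta$ and $k=a-\eta/\sigma$. Up to affine terms, $\ln p=-ax^2$ and $\ln q=-kx^2$. Proposition \ref{prop:1d} gives three regimes.
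\begin{itemize}
\item If $\eta/\sigma<a/2$, then $\SR^*<\infty$.
\item If $a/2\le\eta/\sigma<a$, then $\SR^*=\infty$, but $G(0+)=0$ because $q$ is integrable.
\item If $\eta/\sigma>a$, then $G(0+)=\eta/\sigma-a$. Indeed, after a shift of $x$, the functional in \eqref{eq:lambda} equals $\frac12\int(h'^2+k^2x^2h^2)dx+|k|/2$, and its infimum is $|k|$.
\end{itemize}
\end{exm}

We return to memory. In the Black--Scholes market $dR_t=\mu\,dt+\sigma\,dB_t$, with $\sigma>0$ and $\theta=\mu/\sigma>0$, let the gambler follow the exponential moving average
$$
X_t=\frac1\sigma\int_{-\infty}^te^{-(t-s)/\tau}dR_s.
$$
This is a complete one-factor market with $b(x)=\theta-x/\tau$ and $\pi=\mathcal N(\theta\tau,\tau/2)$. Proposition \ref{prop:1d} gives $\SR^*=\theta e^{\theta^2\tau}$. Write $V_\tau$ for $V$, and let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

\begin{thm}\label{th:airy}
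For $0<a<\theta$, as $\tau\to\infty$,
$$
\ln V_\tau\Big(\frac{a^2}2\Big)=-(\theta-a)^2\tau-\alpha(\theta-a)\Big(\frac{4\tau}a\Big)^{1/3}+o(\tau^{1/3}).
$$
\end{thm}

\begin{proof}
Let $g=a^2/2$. If $\Gamma(J)<\infty$, then integration by parts in \eqref{eq:h}, justified by the same cut-off functions as before, gives
$$
\Gamma(J)=\int\Big(\frac{h'^2}2+\frac{x^2h^2}{2\tau^2}\Big)dx-\frac1{2\tau}.
$$
Put $x=a\tau+\tau^{1/3}t$ and $h(x)=\tau^{-1/6}k(t)$, so that $\int k^2dt=1$. Then
\begin{equation}\label{eq:scaled}
\Gamma(J)=g+\tau^{-2/3}\mathcal E(k)-\frac1{2\tau},\qquad
\mathcal E(k)=\int\Big(\frac{k'^2}2+\Big(at+\frac{t^2}{2\tau^{2/3}}\Big)k^2\Big)dt.
\end{equation}
Let $c_*=\alpha(2a)^{-1/3}$. The lowest Dirichlet eigenvalue of $-\frac12\partial_t^2+at$ on $(-c,\infty)$ is $a(c_*-c)$, with eigenfunction $\mathrm{Ai}((2a)^{1/3}(t+c)-\alpha)$. For $y_c=a\tau-c\tau^{1/3}$, both $\ln p(y_c)$ and $\ln\pi(x<y_c)$ equal
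\begin{equation}\label{eq:tail}
-(\theta-a)^2\tau-2(\theta-a)c\,\tau^{1/3}+O(\ln\tau).
\end{equation}

Let $c>c_*$. Fix a normalized $k\in C_c^\infty(-c,\infty)$ with $\int(k'^2/2+atk^2)dt<0$, and take $L=h^2/p$. By \eqref{eq:scaled}, $g-\Gamma(J)\ge\delta\tau^{-2/3}$ for some $\delta>0$ and all large $\tau$. On the support of $h$, the density $p$ is increasing, and $h$, $h'$, $b$ are bounded uniformly for large $\tau$. Hence
$$
\|J\|^2=\int\frac{h^2(h'-bh)^2}p\,dx=O\big(1/p(y_c)\big).
$$
By \eqref{eq:V}, $\ln V_\tau(g)$ is bounded below by an expression of the form \eqref{eq:tail}.

Now let $c<c_1<c_*$, and let $J$ be any function with $\Gamma(J)<g$. Choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, $\chi_1=0$ for $t\le-c_1$, and $\chi_1=1$ for $t\ge-c$. Put $\varepsilon=\int_{-\infty}^{-c}k^2dt$. The potential in $\mathcal E$ is at least $at$, and it is also at least $-a^2\tau^{2/3}/2$. Therefore, with $C$ depending only on $\chi_1$ and $\chi_2$,
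\begin{align*}
\tfrac12\tau^{-1/3}>\mathcal E(k)&=\mathcal E(\chi_1k)+\mathcal E(\chi_2k)-\tfrac12\int(\chi_1'^2+\chi_2'^2)k^2dt\\
&\ge a(c_*-c_1)(1-\varepsilon)-\tfrac12a^2\tau^{2/3}\varepsilon-C\varepsilon.
\end{align*}
So $\varepsilon\ge\delta\tau^{-2/3}$ for large $\tau$, with $\delta>0$ independent of $J$. Since $\varepsilon=\pi(L\one_{\{x<y_c\}})$, the Cauchy--Schwarz inequality and the Gaussian Poincar\'e inequality give
$$
\frac{\varepsilon^2}{\pi(x<y_c)}\le\pi(L^2)\le1+2\tau\|J\|^2.
$$
By \eqref{eq:V}, $V_\tau(g)\le g^2/\inf\{\|J\|^2:\Gamma(J)<g\}$. Thus $\ln V_\tau(g)$ is bounded above by an expression of the form \eqref{eq:tail}. To finish, let $c\to c_*$ from each side and note that $2c_*=\alpha(4/a)^{1/3}$.
\end{proof}

The same balance between confinement and a linear potential produces the exponent $1/3$ for Brownian motion above a curved barrier \cite{FS}.

\section{Conclusions and Further Directions}

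In the markets considered here, the exchange of growth for asymptotic variance is governed by the stationary markets that share the states of the true one. A strategy must fluctuate if one of them is close to the truth and cannot support its growth rate. Memory lowers the variance by making such markets easier to tell apart from the true one. At the other extreme, growth at vanishing variance is possible exactly when their Kelly rates are bounded away from zero.

Several questions remain open. For self-financing strategies in incomplete markets, our formulas give bounds that we have not shown to be attained. We do not know whether $(\ln V_m(g_\beta)+Im)/m^{1/3}$ has a limit, even for a coin. It would also be useful to extend Theorem \ref{th:memory} to dependent returns and Theorem \ref{th:CT} to returns with jumps.

\end{document}
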